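\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ZB}{Z_{\mathrm{B}}}
\newcommand{\ZMF}{Z_{\mathrm{MF}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Converses to the Graph Cover and Bethe Bounds\\ for Log-supermodular Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ruozzi proved that a binary graphical model $G$ with log-supermodular potentials satisfies $Z(H)\le Z(G)^k$ for every $k$-cover $H$, and hence that its Bethe partition function satisfies $\ZB(G)\le Z(G)$. We study how far these inequalities can be from equality. For attractive pairwise models on $n$ variables with $q$ ordered labels and arbitrary unary potentials, we prove that $Z(H)\ge q^{-(k-1)n/2}Z(G)^k$ and $\ZB(G)\ge q^{-n/2}Z(G)$. Both bounds are attained for every $k$, every $q$ and every even $n$, provided that two factors may share two variables. The second bound also holds for the naive mean-field approximation, where it is attained on a simple graph. For binary log-supermodular potentials of arbitrary arity, we prove that $Z(G)\le(3/2)^n\ZB(G)$, so the optimal base for that class lies between $\sqrt2$ and $3/2$.
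\end{abstract}

\section{Introduction}

The Bethe approximation replaces the partition function $Z$ of a graphical model by the optimal value $\ZB$ of a variational problem whose stationary points are the fixed points of belief propagation \cite{yfw}. Sudderth, Wainwright, and Willsky \cite{sww} conjectured that $\ZB\le Z$ for attractive binary pairwise models. Ruozzi \cite{ruozzi} proved this for all binary models with log-supermodular potentials. He showed that $Z(H)\le Z(G)^k$ for each $k$-cover $H$ of the factor graph $G$, and then applied Vontobel's description of $\ZB$ in terms of covers \cite{vontobel}. His theorem does not say how much is lost in passing from $G$ to a cover, or from $Z$ to $\ZB$.

For permanents, the corresponding loss is known exactly. Anari and Rezaei \cite{ar} found the worst ratio between the permanent and its Bethe approximation, and Dong and Jain \cite{dj} found it for each girth. For log-supermodular models, the available estimates depend on the graph or on the strength of the interactions. The clamping argument of Weller and Jebara \cite{wj} loses a factor of two for each vertex of a feedback vertex set, which can amount to $2^{n-2}$. Dembo and Montanari \cite{dm} proved asymptotic exactness for ferromagnets in a uniform field on locally tree-like graphs. The mean-field error bounds of \cite{jkm,eldan,augeri} grow with the size of the couplings. We know of no earlier bound $Z\le c^n\ZB$ with $c<2$ that covers all attractive binary pairwise models. The value $c=2$ is trivial, since $\ZB$ is at least the weight of the heaviest assignment.

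Our main contribution is a converse to Ruozzi's inequality for attractive pairwise models. In the binary case, the two results together read
\[
2^{-(k-1)n/2}\,Z(G)^k\;\le\; Z(H)\;\le\; Z(G)^k,
\qquad\quad
2^{-n/2}\,Z(G)\;\le\;\ZB(G)\;\le\; Z(G).
\]
The graph and the coupling strengths are unrestricted, and the external fields may have both signs. For even $n$, the lower bounds are attained by a factor graph made of disjoint $4$-cycles. The proof bounds $Z(H)$ from below using only single-variable changes in the base model. It then controls these changes through an entropy inequality for attractive models, which we prove in Section~\ref{sec:entropy} and apply in Section~\ref{sec:attractive}.

The entropy inequality fails for potentials of arity three. Our second contribution is a different argument, given in Section~\ref{sec:sumout}, that yields $Z\le(3/2)^n\ZB$ for all binary log-supermodular models. Both arguments in fact bound the error of the naive mean-field approximation. We show in Section~\ref{sec:beyond} that this costs nothing, because the two approximations have the same worst-case base on this class. We do not determine where in $[\sqrt2,3/2]$ that base lies.

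\section{Graphical Models and Their Approximations}

Let $V=\{1,\dots,n\}$ and $\Omega=\{0,\dots,q-1\}$ with $q\ge2$. A factorization of $f:\Omega^n\to\mathbb{R}_{\ge0}$ over a hypergraph $G=(V,\mathcal{A})$ is a representation
\[
f(x)=\prod_{i\in V}\phi_i(x_i)\prod_{\alpha\in\mathcal{A}}\psi_\alpha(x_\alpha)
\]
with nonnegative potentials. We allow a hyperedge to be repeated in $\mathcal{A}$. Where our constructions use repetitions, we also explain how to remove them. The partition function is $Z(G)=Z(f)=\sum_x f(x)$, and we assume that it is positive. Logarithms are natural, $0\log0=0$, and $S(\cdot)$ denotes Shannon entropy.

\begin{definition}
A function $f:\Omega^n\to\mathbb{R}_{\ge0}$ is \textbf{log-supermodular} if $f(x)f(y)\le f(x\wedge y)f(x\vee y)$ for all $x,y$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. A real function $L$ is \textbf{supermodular} if $e^L$ is log-supermodular. A factorization is log-supermodular if every $\psi_\alpha$ is.
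\end{definition}

\begin{definition}
A factorization is \textbf{pairwise} if $|\alpha|=2$ for all $\alpha\in\mathcal{A}$. A function is \textbf{attractive} if it has a pairwise log-supermodular factorization.
\end{definition}

\subsection{Graph Covers}

A $k$-cover $H$ of $G$ has $k$ copies of each variable and $k$ copies of each hyperedge. Whenever $i\in\alpha$, the copies of $i$ are joined to the copies of $\alpha$ by a perfect matching. Giving each copy the potential of its original defines a function $f^H$ on $\Omega^{kn}$ with partition function $Z(H)$. If the factorization over $G$ is log-supermodular, then so is $f^H$.

Write $x^{i\to a}$ for the assignment $x$ with its $i$th coordinate replaced by $a$. The \emph{lift} $\tilde x$ of $x$ gives the label $x_i$ to every copy of $i$. Each copy $i'$ of $i$ meets exactly one copy of each hyperedge that contains $i$, so
\begin{equation}\label{eq:lift}
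f^H(\tilde x)=f(x)^k,\qquad f^H(\tilde x^{\,i'\to a})=f(x)^{k-1}f(x^{i\to a}).
\end{equation}

\subsection{Bethe and Mean-Field Approximations}

Let $\tau$ range over families of distributions $\tau_i$ on $\Omega$ and $\tau_\alpha$ on $\Omega^\alpha$ such that $\tau_\alpha$ has marginal $\tau_i$ for each $i\in\alpha$. The Bethe partition function is given by
\[
\log\ZB(G)=\max_\tau\ \sum_{i\in V}\Big[\E_{\tau_i}\log\phi_i+S(\tau_i)\Big]
+\sum_{\alpha\in\mathcal{A}}\Big[\E_{\tau_\alpha}\log\psi_\alpha-\mathrm{KL}\Big(\tau_\alpha\,\Big\|\prod_{i\in\alpha}\tau_i\Big)\Big].
\]
Our results concern this global maximum, and not arbitrary fixed points of belief propagation. The mean-field partition function is given by
\[
\log\ZMF(f)=\max_\pi\ \E_\pi\log f+S(\pi),
\]
where $\pi$ ranges over product distributions on $\Omega^n$. For every factorization of $f$ and every $k$-cover,
\begin{equation}\label{eq:mf}
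\ZB(G)\ge\ZMF(f)\ge\max_xf(x),\qquad Z(H)\ge\ZMF(f)^k.
\end{equation}
For the first inequality, take each $\tau_\alpha$ to be a product. For the second, take $\pi$ to be a point mass. For the third, give all copies of $i$ independent labels with law $\pi_i$ and apply the Gibbs variational principle to $f^H$.

The result that we aim to reverse is the following.

\begin{theorem}[Ruozzi \cite{ruozzi}]\label{thm:ruozzi}
Let $q=2$, and let $f$ have a log-supermodular factorization over $G$. Then $Z(H)\le Z(G)^k$ for every $k$-cover $H$ of $G$, and $\ZB(G)\le Z(G)$.
\end{theorem}

\section{Inequalities for Log-supermodular Functions}

We use two classical facts. The first follows from the four functions theorem \cite{ad}, and the second is a case of Holley's theorem \cite{holley}. See also \cite{kr}.

\begin{theorem}\label{thm:classical}
Let $f:\Omega^n\to\mathbb{R}_{\ge0}$ be log-supermodular.
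\begin{enumerate}
\item[(a)] Summing $f$ over any subset of its variables gives a log-supermodular function.
\item[(b)] Suppose that $f$ is positive and that $X$ has law $f/Z(f)$. For $j\in V$ and $s<t$, the laws of $X$ given $X_j=s$ and given $X_j=t$ have a coupling $(Y^s,Y^t)$ with $Y^s\le Y^t$.
\end{enumerate}
\end{theorem}

Part (a) lets us remove zeros. For $0<\epsilon<1$, the function $(a,b)\mapsto\epsilon^{|a-b|}$ is log-supermodular. Hence, if $f$ is log-supermodular, then
\begin{equation}\label{eq:smooth}
f_\epsilon(x)=\sum_y f(y)\prod_i\epsilon^{|x_i-y_i|}
\end{equation}
is positive and log-supermodular, and $f_\epsilon\to f$ as $\epsilon\to0$.

All of our bounds pass through the following quantities. For $x$ with $f(x)>0$, put
\[
r_i^+(x)=\sum_{a>x_i}\frac{f(x^{i\to a})}{f(x)},\qquad
r_i^-(x)=\sum_{a<x_i}\frac{f(x^{i\to a})}{f(x)},
\]
\[
U_f(x)=f(x)\prod_{i\in V}\big(1+r_i^+(x)\big),\qquad
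D_f(x)=f(x)\prod_{i\in V}\big(1+r_i^-(x)\big).
\]
Thus $U_f(x)$ would be the total weight above $x$ if upward changes did not interact, and $D_f(x)$ plays the same role below $x$. The next lemma is a form of the usual modular bound on a supermodular function. Djolonga and Krause \cite{dk} used bounds of this kind for variational inference.

\begin{lemma}\label{lem:flip}
Let $f$ be log-supermodular and let $f(x)>0$. If $y\ge x$ or $y\le x$, then
\begin{equation}\label{eq:flip}
f(y)\ge f(x)\prod_{i\in V}\frac{f(x^{i\to y_i})}{f(x)}.
\end{equation}
Moreover, $U_f(x)\le\ZMF(f)$ and $D_f(x)\le\ZMF(f)$.
\end{lemma}
\begin{proof}
Change $x$ into $y$ one coordinate at a time, and let $z$ be the assignment just before coordinate $i$ is changed. The meet and join of $z$ and $x^{i\to y_i}$ are $x$ and $z^{i\to y_i}$, in some order. So $f(z^{i\to y_i})\ge f(z)f(x^{i\to y_i})/f(x)$, and \eqref{eq:flip} follows.

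Let $\pi$ be the product distribution with $\pi_i(a)$ proportional to $f(x^{i\to a})$ on $a\ge x_i$ and zero elsewhere. By \eqref{eq:flip}, $f(y)\ge U_f(x)\pi(y)$ for every $y$. Taking logarithms and averaging over $\pi$ gives $\E_\pi\log f+S(\pi)\ge\log U_f(x)$. The argument for $D_f$ uses $a\le x_i$ instead.
\end{proof}

\subsection{An Entropy Inequality for Attractive Models}\label{sec:entropy}

We first show that making two blocks of variables independent cannot increase a supermodular expectation. Comparisons of this type are standard in the study of the supermodular order \cite{ms}, and we include a proof for completeness.

\begin{lemma}\label{lem:decouple}
Let $X$ have a positive log-supermodular law, and let $X'$ be an independent copy. For every partition $(A,B)$ of the coordinates and every supermodular $L$,
\[
\E\,L(X_A,X_B)\ge\E\,L(X_A,X'_B).
\]
\end{lemma}
\begin{proof}
We use induction on $|A|$. Equality holds when $A$ is empty. Otherwise fix $j\in A$, let $p_s=\Pr(X_j=s)$, and put
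\[
K(s,t)=\E\big[L(X_A,X'_B)\,\big|\,X_j=s,\ X'_j=t\big].
\]
The induction hypothesis, applied to the law of the other coordinates given $X_j=s$, shows that $\E[L(X)\mid X_j=s]\ge K(s,s)$.

For $s<t$, take two independent couplings $Y^s\le Y^t$ and $W^s\le W^t$ from Theorem~\ref{thm:classical}(b). The points $(Y^s_A,W^t_B)$ and $(Y^t_A,W^s_B)$ have meet $(Y^s_A,W^s_B)$ and join $(Y^t_A,W^t_B)$. Therefore $K(s,s)+K(t,t)\ge K(s,t)+K(t,s)$, and
\[
\E\,L(X)\ge\sum_sp_sK(s,s)\ge\sum_{s,t}p_sp_tK(s,t)=\E\,L(X_A,X'_B).\qedhere
\]
\end{proof}

In an attractive model, two complementary blocks carry no more information about a variable together than the sum of what they carry separately.

\begin{theorem}\label{thm:entropy}
Let $f$ be attractive, and let $X$ have law $f/Z(f)$. For every $i\in V$ and every partition $(A,B)$ of $V\setminus\{i\}$,
\[
S(X_i\mid X_A)+S(X_i\mid X_B)\le S(X_i)+S(X_i\mid X_A,X_B).
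\]
\end{theorem}
\begin{proof}
Entropies are continuous in the law of $X$. By applying \eqref{eq:smooth} to each potential of a pairwise log-supermodular factorization, we may assume that all potentials are positive. Let $\psi_{ij}$ be the product of the potentials on $\{i,j\}$, with $\psi_{ij}=1$ if there are none. For $a\in\Omega$ and $x\in\Omega^{V\setminus\{i\}}$, define
\begin{align*}
L_a(x)&=-\log\Pr\big(X_i=a\mid X_{V\setminus\{i\}}=x\big)\\
&=\log\sum_{b\in\Omega}\phi_i(b)\prod_{j\ne i}\psi_{ij}(b,x_j)\;-\;\log\phi_i(a)\;-\;\sum_{j\ne i}\log\psi_{ij}(a,x_j).
\end{align*}
The first term is supermodular by Theorem~\ref{thm:classical}(a). Each remaining term depends on at most one coordinate. So $L_a$ is supermodular.

Construct $Y$ by drawing $Y_i$ from the law of $X_i$ and then, given $Y_i=a$, drawing $Y_A$ and $Y_B$ independently from the laws of $X_A$ and $X_B$ given $X_i=a$. Applying Lemma~\ref{lem:decouple} conditionally on each value of $X_i$ gives
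\[
S(X_i\mid X_A,X_B)=\E\,L_{X_i}(X_A,X_B)\ge\E\,L_{Y_i}(Y_A,Y_B)\ge S(Y_i\mid Y_A,Y_B).
\]
The last step is the nonnegativity of relative entropy, as $a\mapsto e^{-L_a(x)}$ is a distribution for each $x$. Finally, conditional independence and $S(Y_A,Y_B)\le S(X_A)+S(X_B)$ give
\begin{align*}
S(Y_i\mid Y_A,Y_B)&=S(X_i,X_A)+S(X_i,X_B)-S(X_i)-S(Y_A,Y_B)\\
&\ge S(X_i\mid X_A)+S(X_i\mid X_B)-S(X_i).\qedhere
\end{align*}
\end{proof}

We now apply the chain rule in one order and in its reverse. Averaging over orders is also central to the analysis of the Bethe permanent in \cite{ar}.

\begin{corollary}\label{cor:average}
Let $f$ be attractive, and let $X$ have law $f/Z(f)$. Then
\[
\E\log\sqrt{U_f(X)D_f(X)}\ \ge\ \log Z(f)-\frac12\sum_{i\in V}S(X_i)\ \ge\ \log Z(f)-\frac n2\log q.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:entropy} with $A=\{j:j<i\}$ and $B=\{j:j>i\}$, and sum over $i$. Each of the two sums on the left equals $S(X)$, so
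\begin{equation}\label{eq:oinfo}
2S(X)\le\sum_iS(X_i)+\sum_iS(X_i\mid X_{V\setminus\{i\}}).
\end{equation}
For $x$ in the support of $f$,
\[
\big(1+r_i^+(x)\big)\big(1+r_i^-(x)\big)\ge1+r_i^+(x)+r_i^-(x)
=\frac1{\Pr(X_i=x_i\mid X_{V\setminus\{i\}}=x_{V\setminus\{i\}})}.
\]
Hence $\E\log[U_f(X)D_f(X)]\ge2\,\E\log f(X)+\sum_iS(X_i\mid X_{V\setminus\{i\}})$. Combine this with \eqref{eq:oinfo} and the identity $\log Z(f)=\E\log f(X)+S(X)$.
\end{proof}

In the terminology of Rosas et al.\ \cite{rosas}, inequality \eqref{eq:oinfo} says that every attractive model has nonnegative O-information.

\subsection{Summing Out One Variable}\label{sec:sumout}

Theorem~\ref{thm:entropy} does not hold for all log-supermodular functions. For three variables it asserts that $I(X_1;X_2\mid X_3)\le I(X_1;X_2)$. For the binary function $f(x)=1+x_1x_2x_3$, these mutual informations are approximately $0.0077$ and $0.0050$.

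For higher arity we therefore sum out one variable at a time, as in the proofs of the four functions theorem \cite{ad} and of Ruozzi's variant of it. In this subsection $q=2$. For positive $f$, define
\[
M(f)=\max_{x\ge y}\ U_f(x)\,D_f(y).
\]
The restriction to $x\ge y$ prevents $U_f$ and $D_f$ from both losing a factor of two at the same step.

\begin{lemma}\label{lem:step}
Let $f:\{0,1\}^n\to\mathbb{R}_{>0}$ be log-supermodular with $n\ge1$. Write $f_a(x)=f(x,a)$ and $g=f_0+f_1$. Then $M(g)\le\frac94M(f)$.
\end{lemma}
\begin{proof}
Fix $x\ge y$ in $\{0,1\}^{n-1}$, and abbreviate $M=M(f)$, $U_a=U_{f_a}(x)$ and $D_a=D_{f_a}(y)$. Let $u_{i,a}$ and $d_{i,a}$ be the values of $1+r_i^+(x)$ and $1+r_i^-(y)$ for the function $f_a$. Log-supermodularity gives
\begin{equation}\label{eq:monotone}
u_{i,0}\le u_{i,1},\qquad d_{i,0}\ge d_{i,1},\qquad
\lambda:=\frac{f_1(x)}{f_0(x)}\ \ge\ \frac{f_1(y)}{f_0(y)}=:\rho.
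\end{equation}

Let $w_a=f_a(x)/g(x)$. The value of $1+r_i^+(x)$ for $g$ is $\sum_aw_au_{i,a}$. The positive functions $a\mapsto u_{i,a}$ are all nondecreasing, so repeated use of Chebyshev's sum inequality gives
\[
U_g(x)=g(x)\prod_i\sum_aw_au_{i,a}\le g(x)\sum_aw_a\prod_iu_{i,a}=U_0+U_1.
\]
The functions $a\mapsto d_{i,a}$ are all nonincreasing, so in the same way $D_g(y)\le D_0+D_1$. It remains to bound the four products $U_aD_b$. By definition,
\[
U_f(x,0)=(1+\lambda)U_0,\quad U_f(x,1)=U_1,\quad
D_f(y,0)=D_0,\quad D_f(y,1)=(1+1/\rho)D_1.
\]

Since $(x,0)\ge(y,0)$, $(x,1)\ge(y,1)$ and $\lambda\ge\rho$, we have
\begin{equation}\label{eq:diagonal}
U_0D_0+U_1D_1\le\Big(\frac1{1+\lambda}+\frac\rho{1+\rho}\Big)M\le M.
\end{equation}
Now put $P=U_1D_0$ and $Q=U_0D_1$. Since $(x,1)\ge(y,0)$, we have $P\le M$. By \eqref{eq:monotone}, $U_1/U_0\ge\lambda\ge\rho\ge D_1/D_0$, so $Q\le P\le M$. By \eqref{eq:diagonal}, $PQ=(U_0D_0)(U_1D_1)\le M^2/4$. Expanding $(M-P)(M-Q)\ge0$ gives
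\[
P+Q\le M+\frac{PQ}{M}\le\frac54M.
\]
Adding \eqref{eq:diagonal} yields $U_g(x)D_g(y)\le\frac94M$.
\end{proof}

\begin{theorem}\label{thm:threehalves}
Every log-supermodular $f:\{0,1\}^n\to\mathbb{R}_{\ge0}$ satisfies $Z(f)\le(3/2)^n\ZMF(f)$.
\end{theorem}
\begin{proof}
Suppose first that $f$ is positive. By Theorem~\ref{thm:classical}(a), we can apply Lemma~\ref{lem:step} $n$ times. The function of no variables that remains is the constant $Z(f)$, and its value of $M$ is $Z(f)^2$. Together with Lemma~\ref{lem:flip}, this gives
\[
Z(f)^2\le(9/4)^nM(f)\le(9/4)^n\ZMF(f)^2.
\]
For general $f$, apply this to the function $f_\epsilon$ of \eqref{eq:smooth}. The map $(\pi,f)\mapsto\E_\pi\log f+S(\pi)$ is upper semicontinuous, and the set of product distributions is compact. Hence $\limsup_{\epsilon\to0}\ZMF(f_\epsilon)\le\ZMF(f)$, while $Z(f_\epsilon)\to Z(f)$.
\end{proof}

\section{Lower Bounds for Covers and the Bethe Partition Function}

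We now turn the inequalities of the previous section into converses to Theorem~\ref{thm:ruozzi}, and we construct models that limit any further improvement.

\subsection{Attractive Models}\label{sec:attractive}

The following lemma bounds the partition function of every cover in terms of the base model alone. It holds for potentials of any arity.

\begin{lemma}\label{lem:cover}
Let $f:\Omega^n\to\mathbb{R}_{\ge0}$ have a log-supermodular factorization over $G$. For every $k$-cover $H$ of $G$,
\[
Z(H)\ge\sum_{x:f(x)>0}f(x)\,U_f(x)^{k-1}
\qquad\text{and}\qquad
Z(H)\ge\sum_{x:f(x)>0}f(x)\,D_f(x)^{k-1}.
\]
\end{lemma}
\begin{proof}
Group the assignments $y$ of $H$ according to the vector $x$ whose $i$th entry is the least label among the copies of $i$. Fix a group with $f(x)>0$. Every $y$ in it satisfies $y\ge\tilde x$. Applying \eqref{eq:flip} to $f^H$ and using \eqref{eq:lift}, we obtain
\[
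f^H(y)\ge f(x)^k\prod_{i\in V}\ \prod_{i'\text{ a copy of }i}\frac{f(x^{i\to y_{i'}})}{f(x)}.
\]
The group consists of those $y$ in which, for each $i$, the labels of the $k$ copies are all at least $x_i$ but are not all greater than $x_i$. Its total weight is therefore at least
\[
f(x)^k\prod_{i\in V}\Big[\big(1+r_i^+(x)\big)^k-r_i^+(x)^k\Big].
\]
For $r\ge0$ we have $r^k\le r(1+r)^{k-1}$, so $(1+r)^k-r^k\ge(1+r)^{k-1}$. The weight of the group is thus at least $f(x)U_f(x)^{k-1}$. For the second bound, group by the greatest label instead.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f:\Omega^n\to\mathbb{R}_{\ge0}$ be attractive, and fix any log-supermodular factorization of $f$, pairwise or not, over a hypergraph $G$. Then every $k$-cover $H$ of $G$ satisfies
\[
Z(H)\ge q^{-(k-1)n/2}\,Z(G)^k,
\]
and
\[
\ZB(G)\ge\ZMF(f)\ge q^{-n/2}\,Z(G).
\]
\end{theorem}
\begin{proof}
Let $X$ have law $f/Z(G)$. By Lemma~\ref{lem:cover} and Jensen's inequality,
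\[
\log Z(H)\ge\log Z(G)+\log\E\big[U_f(X)^{k-1}\big]\ge\log Z(G)+(k-1)\,\E\log U_f(X).
\]
The same holds with $D_f$ in place of $U_f$. Averaging the two bounds and applying Corollary~\ref{cor:average} proves the first claim. By Lemma~\ref{lem:flip}, $\log\ZMF(f)\ge\E\log\sqrt{U_f(X)D_f(X)}$. The second claim follows from Corollary~\ref{cor:average} and \eqref{eq:mf}.
\end{proof}

The proof shows that $q^{n/2}$ may be replaced by $\exp\big(\frac12\sum_iS(X_i)\big)$ in both claims.

\subsection{Extremal Models}

\begin{theorem}\label{thm:sharp}
For every $q\ge2$ and every even $n\ge2$, there is an attractive $f$ with a log-supermodular factorization over some $G$ such that
\[
\ZB(G)=\ZMF(f)=q^{-n/2}Z(G),
\]
and such that, for each $k$, some $k$-cover satisfies $Z(H)=q^{-(k-1)n/2}Z(G)^k$. The factorization can be chosen to be pairwise with repeated edges. If $n\ge4$, it can instead be chosen to have distinct hyperedges of size at most three.
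\end{theorem}
\begin{proof}
Split $V$ into pairs. On each pair $\{i,j\}$ place the two log-supermodular potentials $\mathbf 1[x_i\le x_j]$ and $\mathbf 1[x_j\le x_i]$, and let all unary potentials equal one. For $q=2$, these are the clauses $x_i\Rightarrow x_j$ and $x_j\Rightarrow x_i$. The two variables of each pair must agree, so $Z(G)=q^{n/2}$.

Consider a family $\tau$ with finite Bethe objective. The two constraints force $\tau_i$ and $\tau_j$ to have the same mean, so both factor distributions are supported on $x_i=x_j$. Then $\tau_i=\tau_j$, each of the two relative entropies equals $S(\tau_i)$, and the pair contributes zero to the objective. Thus $\ZB(G)=1$, and $\ZMF(f)=1$ by \eqref{eq:mf}.

Choose the cover that imposes
\[
x_{i_1}\le x_{j_1}\le x_{i_2}\le x_{j_2}\le\dots\le x_{i_k}\le x_{j_k}\le x_{i_1}
\]
on the copies of each pair. All $2k$ copies must agree, so $Z(H)=q^{n/2}$, as required.

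To remove the repetitions when $n\ge4$, enlarge the second hyperedge of each pair by one variable from another pair, and let the potential ignore that variable. This changes neither $f$ nor $f^H$, however the cover is extended. It cannot increase $\ZB$, because marginalizing does not increase relative entropy. So $\ZB$ still equals one by \eqref{eq:mf}.
\end{proof}

The function in this example also factors over a perfect matching, so the mean-field bound is attained on a simple graph. More generally, matchings govern the mean-field error on each fixed graph. Let $\nu(G)$ and $\nu^*(G)$ denote the matching number and the fractional matching number of $G$.

\begin{corollary}
Let $f$ have a pairwise log-supermodular factorization over $G$. Then $Z(G)\le q^{\nu^*(G)}\ZMF(f)$, and $Z(H)\ge q^{-(k-1)\nu^*(G)}Z(G)^k$ for every $k$-cover $H$. If $G$ is bipartite or has a perfect matching, then the maximum of $Z(G)/\ZMF(f)$ over all such $f$ is exactly $q^{\nu(G)}$.
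\end{corollary}
\begin{proof}
By linear programming duality and half-integrality \cite{nt}, $G$ has a fractional vertex cover of total weight $\nu^*(G)$ with values in $\{0,\frac12,1\}$. Let $V_0$, $V_{1/2}$ and $V_1$ be its level sets, and put $m=|V_{1/2}|$.

Fix an assignment $s$ of $V_1$, and let $Z_s$ be the partition function of the model that remains. In that model the vertices of $V_0$ are isolated, so they cause no loss in either bound. Applying Theorem~\ref{thm:main} on $V_{1/2}$ gives $\ZMF(f)\ge q^{-m/2}Z_s$. It also shows that the assignments of $H$ that agree with the lift of $s$ have total weight at least $q^{-(k-1)m/2}Z_s^k$. Since $\sum_sZ_s=Z(G)$, we have
\[
\max_sZ_s\ge q^{-|V_1|}Z(G),\qquad \sum_sZ_s^k\ge q^{-(k-1)|V_1|}Z(G)^k.
\]
Both bounds follow, because $|V_1|+m/2=\nu^*(G)$.

Equality constraints on a maximum matching, with all other potentials equal to one, give $Z(G)=q^{n-\nu(G)}$ and $\ZMF(f)=q^{n-2\nu(G)}$. In the two cases named, $\nu(G)=\nu^*(G)$.
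\end{proof}

\subsection{Beyond Pairwise Potentials}\label{sec:beyond}

Theorem~\ref{thm:threehalves} and \eqref{eq:mf} give a converse for the whole class treated in Theorem~\ref{thm:ruozzi}.

\begin{corollary}\label{cor:general}
Let $f:\{0,1\}^n\to\mathbb{R}_{\ge0}$ have a log-supermodular factorization over $G$, of any arity. Then $\ZB(G)\ge(2/3)^nZ(G)$, and $Z(H)\ge(2/3)^{kn}Z(G)^k$ for every $k$-cover $H$.
\end{corollary}

One might hope to improve the constant by using more of the Bethe approximation than the inequality $\ZB\ge\ZMF$. The next theorem shows that any such improvement would hold for the mean-field approximation as well. Let $c_{\mathrm B}$ be the supremum of $(Z(G)/\ZB(G))^{1/n}$ over all $n$ and all binary log-supermodular factorizations. Let $c_{\mathrm{MF}}$ be the supremum of $(Z(f)/\ZMF(f))^{1/n}$ over all $n$ and all binary log-supermodular functions.

\begin{theorem}
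We have $\sqrt2\le c_{\mathrm B}=c_{\mathrm{MF}}\le3/2$. The value of $c_{\mathrm B}$ is unchanged if repeated hyperedges are forbidden.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:sharp}, inequality \eqref{eq:mf} and Theorem~\ref{thm:threehalves} give $\sqrt2\le c_{\mathrm B}\le c_{\mathrm{MF}}\le3/2$. For the inequality $c_{\mathrm B}\ge c_{\mathrm{MF}}$, we use the limit in which fractional Bethe approximations become mean-field approximations \cite{wh}.

Given a log-supermodular $f$, let $G_N$ consist of $N$ copies of the hyperedge $V$, each with potential $f^{1/N}$. Take a Bethe maximizer $\tau$ for $G_N$, and let $\sigma_N$ be the average of its $N$ factor distributions. By convexity of relative entropy,
\[
\log\ZMF(f)\le\log\ZB(G_N)\le\E_{\sigma_N}\log f+\sum_iS(\tau_i)-N\,\mathrm{KL}\Big(\sigma_N\,\Big\|\prod_i\tau_i\Big).
\]
The first two terms on the right are bounded above, so the relative entropy tends to zero. Every limit point of $(\sigma_N)$ is therefore a product distribution. By upper semicontinuity, $\ZB(G_N)\to\ZMF(f)$. Hence $c_{\mathrm B}\ge c_{\mathrm{MF}}$.

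To avoid repetitions, let $N=2^m$ and take $R$ disjoint copies of $G_N$. Add $m$ new variables that no potential depends on, and enlarge the $N$ hyperedges of each copy by the $N$ distinct subsets of the new variables. The resulting model has $Rn+m$ variables. Its partition function is $2^mZ(f)^R$, and its Bethe partition function is at most $2^m\ZB(G_N)^R$. Let $R\to\infty$ and then $m\to\infty$.
\end{proof}

\section{Conclusions}

For attractive binary models with an even number of variables, the largest possible value of $Z(G)^k/Z(H)$ is $2^{(k-1)n/2}$, and the largest possible value of $Z/\ZB$ is $2^{n/2}$. The extremal factor graphs contain two factors that share two variables. For pairwise factorizations over simple graphs our bounds remain valid, but we claim sharpness only for the mean-field bound. On simple graphs, equality constraints on disjoint triangles give $Z/\ZB=2^{n/3}$.

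The main question left open is whether $c_{\mathrm B}=\sqrt2$. We know of no higher-order model that does worse than the pairs of Theorem~\ref{thm:sharp}. The gap cannot be closed by sharpening Lemma~\ref{lem:step} alone. For the indicator of $x_1\le x_3\le x_2$, with the maximum taken over the support, summing out $x_3$ raises $M$ from $4$ to $9$.

\end{document}
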